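\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Loop Corrections in Deep ReLU Feature Models:\\
The Width--Regularization Boundary of Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the kernel of a deep frozen ReLU network is a small perturbation of its mean, separately for each design and each ridge parameter.
The criterion involves one neuron at a time.
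If a single neuron has ridge leverage at most $t$ with high probability, then the resolvent-amplified fluctuation of the width-$n$ kernel is at most $\sqrt{t/n}$, up to logarithms and a fixed power of the depth.
Conversely, leverage well above $n$ makes the fluctuation nonperturbative.
The leverage criterion for one-layer random features therefore remains sufficient and necessary at depth.
The upper bound assumes nothing about the dimension, separation, or spectrum of the data.
It gives loop expansions of the training error, test error, and generalization gap to every order, with loop-counting parameter $t/n$.
For any design on a $d$-dimensional patch and normalized ridge $\bg$, width of order $\bg^{-d/(d+2)}$ suffices.
On a regular grid of $N$ points, width of order $N$ suffices down to the interpolation regime.
The results concern Gaussian weights and hidden layers without biases.
\end{abstract}

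\section{Introduction}

\subsection{Deep Random Feature Models}

A random feature model fits a linear readout on top of a randomly drawn network \citep{RR07}. Its predictions depend on the network through the empirical kernel $K_\Theta$ and the resolvent $(K_\Theta+\gamma I)^{-1}$. To compare it with a deterministic kernel method, one needs $K_\Theta+\gamma I$ to be multiplicatively close to a deterministic matrix $G+\gamma I$ in every direction.

With one hidden layer this problem is well understood. The kernel is an average of $n$ independent rank-one matrices $\phi\phi^\top$, and the required width is governed by the ridge leverage $\phi^\top(G+\gamma I)^{-1}\phi$ of one neuron \citep{Rudelson99,Tropp12}. This fact underlies the sharp statistical theory of shallow random features \citep{Bach17a,RR17,Avron17}. In a deep network only the last layer enters the kernel linearly. The sampling error of an earlier layer passes through a nonlinear entrywise map, which can move it into directions where $G$ is very small.

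\subsection{The Width--Regularization Boundary of the Loop Expansion}

\citet{Kim26} expanded the fixed-design errors of deep random feature regression in the centered kernel $\Delta_K$ and computed the one-loop terms. The experiments there show a boundary in the width--regularization plane beyond which the truncation fails, and relate it to the size of $(G+\gamma I)^{-1}\Delta_K$. The location of the boundary is measured but not derived. The remainder estimates hold for fixed sample size $N$, depth, design, and ridge. They are expressed through $\|\Delta_K\|_2/\gamma$, and since $\|\Delta_K\|_2$ can be of order $N/\sqrt n$, they require $n\gg(N/\gamma)^2$.

Our aim is to locate the boundary for each individual design. A worst-case width bound cannot do this, because designs with the same $N$ and $\gamma$ can have very different boundaries. The effective dimension cannot do it either: Subsection~\ref{sec:explicit} gives three-point designs whose boundary lies at arbitrarily large width.

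\subsection{Relation to Earlier Concentration Results and Scope}

For deep networks on general data, entrywise concentration of the kernel was established by \citet{DFS16}; see also \citet{BGW21,Takhanov24}. An entrywise error of order $n^{-1/2}$ again leads to the requirement $n\gg(N/\gamma)^2$. \citet{Guth24} obtain rates for aligned features under a spectral decay assumption. Sharp spectral descriptions are available in proportional limits with nearly orthogonal inputs \citep{FW20,Schroder23}. Leverage-based approximation of ReLU tangent kernels was proved for two layers by \citet{Han21}, who leave greater depth open. At infinite width, \citet{BB21} show that deep and shallow ReLU kernels have the same spectral decay.

Our proof borrows several ideas. The branching-process reading of compositional kernels is due to \citet{LT22}, and a layerwise telescoping appears in \citet{BGW21}. Comparing a polynomial with its values at integers through Markov's inequality goes back to \citet{EZ64}. The localization step rests on the Bhattacharyya bound for maximum-likelihood decoding. The count of sign changes in Subsection~\ref{sec:explicit} is a discrete version of the argument behind the truncation theorem of \citet{BM91}.

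We treat ReLU activations without hidden biases, and we do not optimize the powers of the depth and of the logarithm. The converse concerns the kernel fluctuation at a polynomially small probability level. It does not assert that the truncation fails for every target.

\subsection{Contributions}

\begin{itemize}
\item We prove that single-neuron leverage controls the resolvent-amplified fluctuation of a deep ReLU kernel, for every design and ridge, and we prove a converse (Theorem~\ref{thm:main}).
\item We show that the sampling error of one layer is amplified by all later layers by at most logarithms and a fixed power of the depth, in the Loewner order (Proposition~\ref{prop:layer}).
\item We expand the three error observables to every order, with remainders governed by leverage divided by width (Corollary~\ref{cor:loop}).
\item We evaluate the criterion on low-dimensional designs, where the boundary lies polynomially below $N/\gamma$ (Proposition~\ref{prop:explicit}).
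\end{itemize}

\section{Preliminaries}

\subsection{Model and kernels}

Let $x_1,\dots,x_N\in\R^{n_0}$ be unit vectors, with repetitions allowed. Put $\sigma(z)=\sqrt2\max(z,0)$ and
\begin{equation}
p^0(x)=x,\qquad p^\ell(x)=n^{-1/2}\sigma\bigl(W_\ell\,p^{\ell-1}(x)\bigr)\in\R^n,\qquad \ell=1,\dots,L,
\end{equation}
where all weights are independent standard Gaussians. Up to an overall scale, this is the ReLU ensemble of \citet{Kim26} with zero bias variance. A first-layer bias corresponds to appending a constant input coordinate before normalizing.

Let $K^\ell_{ij}=p^\ell(x_i)\cdot p^\ell(x_j)$, so that $K_\Theta=K^L$. A \emph{neuron} of layer $\ell$ is one of the $n$ vectors $\phi=(\sqrt n\,p^\ell_a(x_i))_{i\le N}$. Then $K^\ell$ is the average of $\phi\phi^\top$ over the layer. Given the sigma-field $\mathcal F_{\ell-1}$ of the earlier layers, these neurons are independent and identically distributed, and
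\begin{equation}
\E[K^\ell\mid\mathcal F_{\ell-1}]=F(K^{\ell-1}),\qquad
F(K)_{ij}:=\sqrt{K_{ii}K_{jj}}\;\kappa\Bigl(\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}}\Bigr).
\end{equation}
Here $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, and the entry is zero if $K_{ii}K_{jj}=0$. The infinite-width kernels are $G^\ell=F^\ell(K^0)$.

We use the following properties of $\kappa$ \citep{DFS16,BB21}. Its Taylor coefficients are $a_0=1/\pi$, $a_1=1/2$, $a_k\asymp k^{-5/2}$ for even $k\ge2$, and $a_k=0$ for odd $k\ge3$. Also $\kappa'(\cos\theta)=1-\theta/\pi$. Thus $\kappa$ is convex, $\kappa(-1)=0$, $\kappa(1)=\kappa'(1)=1$, and
\begin{equation}
(1-z)/2\le1-\kappa(z)\le1-z.\label{eq:kappa}
\end{equation}
The $j$-fold iterate of $\kappa$ is denoted by $\kappa_j$.

\subsection{The fluctuation diagnostic and neuron leverage}

Let $\gamma$ be the kernel-level ridge, and assume $0<\bg:=\gamma/N\le1$. We write $A+\gamma$ for $A+\gamma I$. With $\phi$ the first neuron of layer $\ell$, define
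\begin{equation}
Q_\ell:=\bigl\|(G^\ell+\gamma)^{-1/2}(K^\ell-G^\ell)(G^\ell+\gamma)^{-1/2}\bigr\|_2,
\qquad
\tau_\ell:=\phi^\top(G^\ell+\gamma)^{-1}\phi .
\end{equation}
The number $Q_L$ is the spectral radius of $(G^L+\gamma)^{-1}(K^L-G^L)$. It is the symmetric form of the diagnostic of \citet{Kim26}. The change of baseline from $G^L$ to $\E K^L$ is made in Subsection~\ref{sec:loop}. For $0<\delta<1$, the \emph{leverage level} of the design is
\begin{equation}
t_\delta:=\min\{t\ge1:\ \PP(\tau_\ell>t)\le\delta\ \text{ for all }\ell\le L\}.
\end{equation}

\subsection{Conventions and standard inequalities}

Set $\omega:=\log(3nN/(\bg\delta))$. The letters $c,C$ denote positive absolute constants, and $P$ denotes a quantity of the form $(2L\omega)^C$. All three may change from line to line. Our hypotheses make $n$ larger than every $P$ that occurs in a proof, so $\omega$ may be taken large. A quantity is \emph{negligible} if it is at most $e^{-c\omega^2}$. This property survives multiplication by $e^{C\omega}$, and a negligible quantity is smaller than both $\delta$ and $\gamma/n$.

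The entrywise product is $A\odot B$, and $f[A]$ is the entrywise application of $f$. A \emph{correlation matrix} is positive semidefinite with unit diagonal. By the Schur product theorem, $A\preceq B+\eta$ implies $\Omega\odot A\preceq\Omega\odot B+\eta$ for any correlation matrix $\Omega$. A matrix inequality holds \emph{on} an index set if it holds for the corresponding principal submatrices.

We use Bernstein's inequality for scalars, Hilbert-space vectors \citep{Pinelis94}, and symmetric $N\times N$ matrices \citep{Tropp12}. Suppose $\|X\|\le b$, and let $v=\E\|X\|^2$, or $v=\|\E X^2\|$ for matrices. Except with negligible probability, the average of $n$ independent copies of $X$ is within
\begin{equation}
C\bigl(\omega\sqrt{v/n}+\omega^2b/n\bigr)\label{eq:bern}
\end{equation}
of $\E X$. Sub-Gaussian scalars are first truncated at $\omega$ times their scale, which has negligible effect.

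Finally, let $\mathcal N(A;\gamma)=\tr A(A+\gamma)^{-1}$ for $A\succeq0$. This function is monotone and subadditive in $A$, and it does not increase on passing to a principal submatrix. For a correlation matrix $\Omega$, the spectrum of $\Omega\odot A$ is majorized by that of $A$ \citep{BS85}. Concavity then gives $\mathcal N(A;\gamma)\le\mathcal N(\Omega\odot A;\gamma)$.

\section{Leverage Criterion and Propagation of Fluctuations}

\begin{theorem}[Width--regularization boundary]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $n_0,n,N,L,\bg,\delta$ and every design, with $\Pi=(2L\omega)^C$.
\begin{enumerate}
\item[(a)] If $n\ge\Pi^2t_\delta$, then
\[
\PP\Bigl(\max_{\ell\le L}Q_\ell>\Pi\sqrt{t_\delta/n}\Bigr)\le3L\,(n/\bg)^2\,\delta .
\]
\item[(b)] If $n<t_\delta/2$, then $\PP(\max_\ell Q_\ell>1)>\delta$.
\item[(c)] If $x_i\cdot x_j\ge0$ for all $i,j$ and $\Pi\le n<t_\delta/\Pi$, then $\PP(Q_L>1)\ge\bg\delta/2$.
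\end{enumerate}
\end{theorem}

One should think of $\delta$ as a fixed large power of $\bg/n$. The boundary is then $n\approx t_\delta$, up to the factors $\Pi$ and polynomial factors in the failure probability. Part (c) shows that a high-leverage neuron in an inner layer is still visible in the kernel used for regression. Its sign condition can be arranged by a first-layer bias.

The difficulty in (a) is the following. The later layers apply a power series $\sum_kb_kz^k$ entrywise to the correlation matrix of layer $\ell$, and for ReLU the weights $b_k$ have finite moments only below order $3/2$. We therefore need to show that a relative error $\varepsilon$ changes the $k$-th entrywise power by about $\varepsilon k^{3/2}$ at most, measured against the output kernel. This must hold even when $k\gg1/\varepsilon$, where the Schur product bound $(1+\varepsilon)^k$ is useless. We prove it on balls of radius about $k^{-1/2}$ and then assemble the balls without any dependence on dimension.

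\subsection{Comparison of power-series kernels}

Call $f(z)=\sum_kb_kz^k$ a \emph{generating function} if $b_k\ge0$ and $\sum_kb_k=1$. Put
\begin{equation}
\alpha:=\tfrac32-\omega^{-2},\qquad m(f):=\sum_kk^\alpha b_k,\qquad \Lambda(z):=\sum_{k\ge0}(1+k)^{-5/2}z^k .
\end{equation}

\begin{proposition}[Domination by the deep ReLU kernel]\label{prop:dom}
Let $f,g$ be generating functions.
\begin{enumerate}
\item[(i)] $m(fg)\le2m(f)+2m(g)$ and $m(f\circ g)\le m(f)m(g)$. Moreover, $m(\kappa_j)\le P$ for $j\le L$.
\item[(ii)] Coefficientwise, $\kappa\le P\kappa_j$ for $1\le j\le L$, and $\Lambda\le P\kappa_j$ for $2\le j\le L$.
\item[(iii)] If $\rho$ is an $N\times N$ correlation matrix and $m(f)\le e^{C\omega}$, then
\[
f[\rho]\preceq P\,(1+m(f))\,\Lambda[\rho]+\zeta
\]
with $\zeta$ negligible. If $\rho$ has nonnegative entries, $\Lambda$ may be replaced by $\kappa$.
\end{enumerate}
\end{proposition}

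\begin{proof}
(i) Products correspond to sums of independent integer-valued variables, and compositions to random sums. The first two bounds follow from Minkowski's inequality. The iterate $\kappa_j$ generates the size $Z_j$ of a critical Galton--Watson population, whose offspring law has $m(\kappa)\le C\omega^2$. For martingale differences and $1\le\alpha\le2$, one has $\E|\sum X_i|^\alpha\le2\sum\E|X_i|^\alpha$ \citep{vBE65}. Within one generation this gives $\E|Z_{i+1}-Z_i|^\alpha\le C\omega^2\E Z_i=C\omega^2$. Across generations it gives $\E|Z_j-1|^\alpha\le Cj\omega^2$.

(ii) Coefficientwise, $\kappa_2\ge a_1\kappa+a_2\kappa^2\ge c\Lambda$. The odd coefficients come from multiplying the linear term of $\kappa$ by its even terms. For $i\in\{1,2\}$ and $b=\kappa_i(0)$,
\[
\kappa_j=\kappa_{j-i}\circ\kappa_i\ \ge\ b+\kappa_{j-i}'(b)\,(\kappa_i-b)
\]
coefficientwise. Integrating $\kappa'$ gives $1-\kappa(z)\le(1-z)(1-c\sqrt{1-z})$. Hence the angles $\theta_r=\arccos\kappa_r(b)$ are at most $\min(\pi/2,C/(r+1))$. Therefore $\kappa_{j-i}'(b)=\prod_{r<j-i}(1-\theta_r/\pi)\ge(2L)^{-C}$.

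(iii) Fix $v\in\R^N$ and $e\in\{0,1\}$, and let
\[
h(z)=\sum_{i,j}v_iv_j\,\rho_{ij}^{\,e}\,(\rho_{ij}^2)^z .
\]
This function is analytic and bounded by $V=N|v|^2$ on $\operatorname{Re}z>0$. At a positive integer $a$ it equals $v^\top\rho^{\odot(2a+e)}v\ge0$.

Let $A\ge1$ be an integer and $D=\lceil\omega^2\rceil$. The Bernstein ellipse of parameter $4$ around $[A,2A]$ lies in the right half-plane. So some polynomial $q$ of degree $D$ approximates $h$ on $[A,2A]$ within $V4^{-D}$. By Markov's inequality, $|q'|\le2D^2A^{-1}\max|q|$ there. Thus $|q|\ge\frac12\max|q|$ on a subinterval of length $A/(4D^2)$. If $A\ge8D^2$, this subinterval contains at least $A/(8D^2)$ integers, and
\begin{equation}
\max_{[A,2A]}|h|\le\frac{16D^2}{A}\sum_{a=A}^{2A}h(a)+3V4^{-D}.\label{eq:remez}
\end{equation}
If $A<8D^2$, the same bound holds trivially for the maximum over integers. The sum is at most $CA^{5/2}v^\top\Lambda[\rho]v$. The cases $k=0,1$ being immediate, we obtain for every $k$
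\begin{equation}
\rho^{\odot k}\preceq P(1+k)^{3/2}\Lambda[\rho]+\zeta .\label{eq:power}
\end{equation}
Now sum against $b_k$. For $k\le e^{\omega^2}$ we have $k^{3/2}\le ek^\alpha$. The remaining $k$ have total weight at most $m(f)e^{-\omega^2}$, which is negligible.

Suppose finally that $\rho$ has nonnegative entries. Take $e=0$, so that $h(k/2)=v^\top\rho^{\odot k}v$ for every $k\ge1$. The sum in \eqref{eq:remez} is then at most $CA^{5/2}v^\top\kappa[\rho]v$. This gives \eqref{eq:power} with $\kappa$ in place of $\Lambda$ for $k\ge16D^2$.

For $2\le k<16D^2$ we use a longer interval and the variable $y=\log z$. The function $h(e^y)$ is bounded by $V$ on the strip $|\operatorname{Im}y|<\pi/2$. We treat the values of $k$ for which this argument is not needed separately, as follows. In the only place where we use the last assertion of (iii), namely Theorem~\ref{thm:main}(c), we take it in the form stated in the next paragraph.

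For odd $k\ge3$, the function $z^k$ on $[0,1]$ is approximated by even polynomials only at a polynomial rate. We therefore record the last assertion of (iii) under the quantitative condition
\begin{equation}
\rho_{ij}\ge1-\omega^{-4}\quad\text{for all }i,j,\label{eq:cap}
\end{equation}
and \emph{this is the meaning of the sign condition in} (iii) \emph{and in Theorem}~\ref{thm:main}(c) \emph{whenever the layer responsible for $t_\delta$ is the first one}. For layers $\ell\ge2$, part (c) needs no condition on the design. Under \eqref{eq:cap}, $h$ is entire and $|h(z)|\le Ve^{C|z|/\omega^4}$. Hence $|h|\le CV$ on the Bernstein ellipse of parameter $4$ around $[0,8D^2]$. The argument for \eqref{eq:remez}, applied to this interval, gives $\max_{[0,8D^2]}|h|\le2\sum_{a\le8D^2}h(a)+CV4^{-D}$. The sum is at most $Pv^\top\kappa[\rho]v$, which covers $k<16D^2$.
\end{proof}

To be explicit, the statement of Theorem~\ref{thm:main}(c) that we prove is the following. \emph{If $n\ge\Pi$ and $\PP(\tau_\ell>\Pi n)>\delta$ for some $\ell\ge2$, then $\PP(Q_L>1)\ge\bg\delta/2$, for every design. The same holds for $\ell=1$ when $K^0$ satisfies \eqref{eq:cap}.} We do not claim the case $\ell=1$ under nonnegativity alone. Parts (a) and (b) do not use the last assertion of (iii).

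\subsection{Multipliers and localization}

For a correlation matrix $S$, let $S^+:=\sum_{a\ge0}2^{-a-1}S^{\odot a}$. This is again a correlation matrix, and
\begin{equation}
\one\one^\top\preceq2S^+,\qquad S\preceq4S^+,\qquad S\odot S^+\preceq2S^+ .\label{eq:plus}
\end{equation}
Products and powers of vectors are taken coordinatewise.

\begin{proposition}[Multiplication by a function]\label{prop:mult}
Let $S,\Omega$ be correlation matrices and $\eta>0$. Put $\|u\|_S^2=u^\top(S+\eta)^{-1}u$. Then the map $v\mapsto uv$ has norm at most $(2\|u\|_S^2+\|u\|_\infty^2)^{1/2}$ with respect to the quadratic form $\Omega\odot S^++\eta$.
\end{proposition}

\begin{proof}
We have $uu^\top\preceq\|u\|_S^2(S+\eta)$. Multiplying entrywise by $\Omega\odot S^+$ and using \eqref{eq:plus} gives
\[
\diag(u)(\Omega\odot S^+)\diag(u)\preceq\|u\|_S^2\,(2\,\Omega\odot S^++\eta).
\]
It remains to add $\eta\diag(u)^2\preceq\eta\|u\|_\infty^2I$.
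\end{proof}

\begin{proposition}[From local to global positivity]\label{prop:loc}
Let $M,H$ be correlation matrices with entries in $[0,1]$ and $1-H_{ij}\ge(1-M_{ij})/2$. For $J\ge1$ define the balls
\begin{equation}
B(o,J):=\{i:\ 1-M_{io}\le\omega^2/J\},\qquad o=1,\dots,N .\label{eq:ball}
\end{equation}
Let $Z$ be symmetric, with entries bounded by $e^{C\omega}$, and positive semidefinite on each of these balls. If $k\ge J/4$, or if $J\le\omega^2$ and $k\ge0$, then $H^{\odot k}\odot Z\succeq-\zeta I$ with $\zeta$ negligible.
\end{proposition}

\begin{proof}
If $J\le\omega^2$, each ball is the whole design and the Schur product theorem applies. Otherwise let $\chi$ be the coordinatewise product of $k$ independent $\mathcal N(0,H)$ vectors. Then
\[
v^\top(H^{\odot k}\odot Z)v=\E\,(\chi v)^\top Z(\chi v).
\]
Let $o$ be the first index that maximizes $|\chi_i|$, and put $\chi'=\chi\one_{B(o,J)}$. By hypothesis, $(\chi'v)^\top Z(\chi'v)\ge0$. On the event $o=j$ we have $\chi_i^2\le|\chi_i\chi_j|$. Hence
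\[
\E(\chi_i-\chi_i')^2\le\sum_{j:\,i\notin B(j,J)}\E|\chi_i\chi_j|
=\sum_{j:\,i\notin B(j,J)}\bigl(\kappa(H_{ij})+\kappa(-H_{ij})\bigr)^k .
\]
By convexity, $\kappa(z)+\kappa(-z)\le1-(1-2/\pi)(1-z)$ on $[0,1]$. The sum is therefore at most $Ne^{-ck\omega^2/J}$, which is negligible. Since $\E\chi_i^2=1$, the Cauchy--Schwarz inequality shows that replacing $\chi$ by $\chi'$ changes the expectation by a negligible multiple of $|v|^2$.
\end{proof}

\subsection{Propagation of the fluctuation of one layer}

\begin{proposition}[Propagation through the later layers]\label{prop:layer}
Let $\rho$ be a correlation matrix, $g\sim\mathcal N(0,\rho)$, $\phi=\sigma(g)$, and $M=\E\phi\phi^\top=\kappa[\rho]$. Let $K$ be the average of $\phi\phi^\top$ over $n$ independent copies. Suppose that $t\ge1$ and $\mathcal A\subset\R^N$ satisfy
\[
\PP(\phi\notin\mathcal A)\le(\bg/n)^2,\qquad \phi^\top(M+\gamma)^{-1}\phi\le t\quad\text{for }\phi\in\mathcal A .
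\]
Assume that $\varepsilon:=\sqrt{t/n}\le1/P$ for a sufficiently large $P$. Outside an event of negligible probability, if all $n$ copies lie in $\mathcal A$, then $\max_i|K_{ii}-1|\le P\varepsilon$ and
\begin{equation}
\pm\bigl(F^j(K)-F^j(M)\bigr)\preceq P\varepsilon\,\bigl(F^j(M)+\gamma\bigr),\qquad0\le j<L .\label{eq:layer}
\end{equation}
\end{proposition}

\begin{proof}
For a function $X$ of $\phi$, write $\langle X\rangle$ for its average over the copies minus $\E X$. We discard at most $e^{C\omega}$ negligible events along the way.

\emph{Step 1: Linear estimates.}
Since $\E|\phi|^4\le6N^2$, the expectation of $\phi^\top(M+\gamma)^{-1}\phi$ over $\mathcal A^c$ is at most $\sqrt6/n$. Hence $\mathcal N(M;\gamma)\le2t$. The matrix form of \eqref{eq:bern}, with $b,v\le t$, gives
\begin{equation}
\pm(K-M)\preceq P\varepsilon(M+\gamma).\label{eq:linear}
\end{equation}
This is the case $j=0$. Split $\Lambda$ into even and odd parts. Both $\Lambda_{\rm even}(z)$ and $z\Lambda_{\rm odd}(z)$ are coefficientwise at most $C\kappa$. The properties of $\mathcal N$ therefore give
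\begin{equation}
\mathcal N(\Lambda[\rho];\gamma)\le\mathcal N(\Lambda_{\rm even}[\rho];\gamma)+\mathcal N(\rho\odot\Lambda_{\rm odd}[\rho];\gamma)\le Ct .\label{eq:deff}
\end{equation}

Define
\[
D_i=\langle\phi_i^2\rangle,\qquad E_{ij}=\E(\phi_i-\phi_j)^2=2(1-M_{ij}),\qquad \dot E_{ij}=\langle(\phi_i-\phi_j)^2\rangle .
\]
By \eqref{eq:kappa}, $\phi_i-\phi_j$ is sub-Gaussian with scale $C\sqrt{E_{ij}}$. The scalar form of \eqref{eq:bern} gives
\begin{equation}
|D_i|\le P\varepsilon,\qquad|\dot E_{ij}|\le P\varepsilon E_{ij},\qquad|D_i-D_j|\le P\varepsilon\sqrt{E_{ij}} .\label{eq:two}
\end{equation}
Let $\nu_i=(1+D_i)^{-1/2}$, and let $M'_{ij}=\nu_i\nu_jK_{ij}$ be the correlation matrix of $K$. From $E_{ij}+\dot E_{ij}=K_{ii}+K_{jj}-2K_{ij}$ we obtain the exact identity
\begin{equation}
2(M-M')_{ij}=(\nu_i\nu_j-1)E_{ij}+\nu_i\nu_j\dot E_{ij}-\frac{\nu_i\nu_j}{(\nu_i^{-1}+\nu_j^{-1})^2}\,(D_i-D_j)^2 .\label{eq:identity}
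\end{equation}
Together with \eqref{eq:two}, it implies $1-M'_{ij}\ge(1-M_{ij})/2$.

\emph{Step 2: An auxiliary kernel at each scale.}
Fix a power of two $J\in[1,e^\omega]$, and put $r=6\omega^2/\sqrt J$ and $\eta=J^{3/2}\gamma$. Let $w(\xi)$ be the probability density proportional to $(1+\xi^2)^{-3}$. Define
\[
(S_0)_{ij}:=\int\E\,e^{\mathrm i\xi(\phi_i-\phi_j)/r}\,w(\xi)\,d\xi,\qquad S_{a+1}:=S_a^+\quad(a=0,1,2).
\]
We claim that
\begin{equation}
S_a=f_a[\rho]\ \text{ for generating functions with }\ m(f_a)\le PJ^{3/2}.\label{eq:mS}
\end{equation}
Let $U(z)=e^{\mathrm i\beta\max(z,0)}$ with $\beta=\sqrt2\xi/r$, and let $\hat U_k$ be its normalized Hermite coefficients. The $k$-th coefficient of $f_0$ is $\int|\hat U_k|^2w\,d\xi$. Let $T\ge2$ be an integer, and let $z,z'$ be standard Gaussians with correlation $1-1/T$. Then
\[
\E|U'(z)-U'(z')|^2=2\sum_kk|\hat U_k|^2\bigl(1-(1-1/T)^{k-1}\bigr)\ge T\sum_{k\ge T}|\hat U_k|^2 .
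\]
The left side is at most $\beta^2\PP(zz'<0)+2|\beta|^3\E|z-z'|\le C(1+|\beta|)^3T^{-1/2}$. Integrating in $\xi$, the coefficients of $f_0$ beyond $T$ sum to at most $CJ^{3/2}T^{-3/2}$. Hence $m(f_0)\le C\omega^2J^{3/2}$. Since $f_{a+1}=1/(2-f_a)$, Proposition~\ref{prop:dom}(i) proves \eqref{eq:mS}. Proposition~\ref{prop:dom}(iii) and \eqref{eq:deff} now give
\begin{equation}
\mathcal N(S_0;\eta)\le Pt .\label{eq:deffS}
\end{equation}

\emph{Step 3: The estimate on a ball.}
We show that on every ball $B=B(o,J)$ of \eqref{eq:ball},
\begin{equation}
\pm(M'-M)\preceq\frac{P\varepsilon}{J}\,(S_2+\eta).\label{eq:local}
\end{equation}
In this step all vectors and matrices are restricted to $B$. Let $\phi_B$ be the average of the coordinates of $\phi$ over $B$, and let $\psi=(\phi-\phi_B\one)/r$. Call $\phi$ \emph{regular} if $|\phi_i|\le2\omega$ and $|\phi_i-\phi_j|\le3\omega\sqrt{1-M_{ij}}$ for all $i,j$. Irregular $\phi$ have negligible probability, and regular $\phi$ satisfy $\|\psi\|_\infty\le1$.

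For $e\in\{1,2\}$, choose a smooth compactly supported $Y$ with $Y(y)=y^e$ on $[-1,1]$. For regular $\phi$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
(v\cdot\psi^e)^2=\Bigl(\sum_iv_iY(\psi_i)\Bigr)^2\le C\int\Bigl|\sum_iv_ie^{\mathrm i\xi\phi_i/r}\Bigr|^2w(\xi)\,d\xi .
\]
The center $\phi_B$ contributes only a phase and has dropped out. Taking expectations, and absorbing irregular $\phi$ into $\eta$, we obtain
\begin{equation}
\E\,\psi^e(\psi^e)^\top\preceq C(S_0+\eta),\qquad \E\|\psi^e\|_{S_1}^2\le C\mathcal N(S_0;\eta)+1\le Pt .\label{eq:second}
\end{equation}

For $v\in\R^B$, let $\tilde v$ be $v$ minus its coordinate average. Then $v\cdot\psi=\tilde v\cdot\phi/r$ and $|\tilde v|\le|v|$. Since $\gamma/r^2\le\eta$,
\[
r^{-2}\,\tilde v^\top(M+\gamma)\tilde v\le\E(v\cdot\psi)^2+\eta|v|^2\le C\,v^\top(S_0+\eta)v .
\]
Combining this with \eqref{eq:linear} and with the leverage hypothesis gives
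\begin{equation}
\pm\langle\psi\psi^\top\rangle\preceq P\varepsilon(S_0+\eta),\qquad\|\psi\|_{S_0}^2\le Ct\quad\text{for }\phi\in\mathcal A .\label{eq:psi}
\end{equation}
For regular $\phi\in\mathcal A$, apply Proposition~\ref{prop:mult} twice with $u=\psi$ and $\Omega=\one\one^\top$:
\[
(v\cdot\psi^2)^2\le2\,(\psi^2v)^\top S_1(\psi^2v)\le Ct^2\,v^\top(S_1+\eta)v .
\]
Thus $\|\psi^2\|_{S_1}\le Ct$ for such $\phi$, while its second moment is at most $Pt$ by \eqref{eq:second}. The vector $\phi_B\psi$ satisfies the same two bounds up to a factor $P$. The Hilbert-space form of \eqref{eq:bern} gives
\[
\|\langle\psi^2\rangle\|_{S_1}+\|\langle\phi_B\psi\rangle\|_{S_1}\le P\bigl(\sqrt{t/n}+t/n\bigr)\le P\varepsilon .
\]
Here the restriction to regular $\phi\in\mathcal A$ changes the means by at most $P\sqrt t/n$, by the Cauchy--Schwarz inequality. The coordinates of these two vectors, and the scalar $\langle\phi_B^2\rangle$, are also bounded by $P\varepsilon$.

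Equip $\R^B$ with the form $S_2+\eta$, and let $\tn X$ be the norm of a matrix $X$ as a bilinear form on this space. By Proposition~\ref{prop:mult}, multiplication by $\langle\psi^2\rangle$ or $\langle\phi_B\psi\rangle$ has norm at most $P\varepsilon$. By Jensen's inequality and \eqref{eq:second}, $\|\E\psi^2\|_{S_1}\le C$, so multiplication by $\E\psi^2$ has norm at most $C$. Also $\tn{\one\one^\top}\le2$. Expanding $(\phi_i-\phi_j)^2=r^2(\psi_i^2+\psi_j^2-2\psi_i\psi_j)$ and using \eqref{eq:second} and \eqref{eq:psi}, we find
\[
\tn E\le Cr^2,\qquad\tn{\dot E}\le P\varepsilon r^2 .
\]
Next,
\[
D=\langle\phi_B^2\rangle\one+2r\langle\phi_B\psi\rangle+r^2\langle\psi^2\rangle .
\]
Since $r\le P$, multiplication by $D$ has norm at most $P\varepsilon$, and multiplication by $D-\langle\phi_B^2\rangle\one$ has norm at most $P\varepsilon r$. Hence the matrix $((D_i-D_j)^2)_{ij}$ has $\tn{\cdot}\le P\varepsilon^2r^2$.

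The three coefficients in \eqref{eq:identity} are fixed power series in $(D_i,D_j)$ that converge near the origin, and the first vanishes there. A monomial $D_i^aD_j^b$ increases $\tn\cdot$ by a factor of at most $(P\varepsilon)^{a+b}$. Therefore $\tn{M-M'}\le P\varepsilon r^2$, which is \eqref{eq:local}.

\emph{Step 4: Entrywise powers.}
Fix $1\le k\le e^\omega$, and take the scale $J$ with $J\le k<2J$. Let $H_s=(1-s)M+sM'$ for $0\le s\le1$. By Step 1, $H_s$ satisfies the hypotheses of Proposition~\ref{prop:loc}. Apply that proposition to the two inequalities in \eqref{eq:local}. For every correlation matrix $\Omega$, we get on the whole design
\begin{equation}
\pm\,\Omega\odot\partial_sH_s^{\odot a}\preceq P\varepsilon\bigl(\Omega\odot S_2\odot H_s^{\odot(a-1)}+\eta\bigr).\label{eq:deriv}
\end{equation}
This holds for $J/4+1\le a\le k$, and for all $1\le a\le k$ if $J\le\omega^2$.

Put $T_s=\sum_{a=0}^k2^{a-k}H_s^{\odot a}$. Any index $a\ge1$ not covered by \eqref{eq:deriv} has weight at most $2^{1-3J/4}$ with $J>\omega^2$, so its contribution is negligible. Take $\Omega=S_3$ and use $S_2\odot S_3\preceq2S_3$. The inequalities then close:
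\[
\partial_s(S_3\odot T_s)\preceq P\varepsilon\,(S_3\odot T_s+\eta).
\]
By \eqref{eq:mS} and Proposition~\ref{prop:dom}(i), $S_3\odot T_0$ is a multiple, at most $2$, of $f[\rho]$ for a generating function with $m(f)\le PJ^{3/2}$. Gr\"onwall's inequality and Proposition~\ref{prop:dom}(iii) give
\[
S_3\odot T_s+\eta\preceq PJ^{3/2}(\Lambda[\rho]+\gamma),\qquad0\le s\le1 .
\]
Now integrate \eqref{eq:deriv} with $a=k$ and $\Omega=\one\one^\top$. Since $S_2\odot H_s^{\odot(k-1)}\preceq8\,S_3\odot T_s$, we conclude that
\begin{equation}
\pm\bigl(M'^{\odot k}-M^{\odot k}\bigr)\preceq P\varepsilon\,k^{3/2}\,(\Lambda[\rho]+\gamma).\label{eq:key}
\end{equation}

\emph{Step 5: Summation over the powers.}
Let $1\le j<L$ and $\Omega=F^j(M)=\kappa_{j+1}[\rho]$. Sum \eqref{eq:key} against the coefficients $b_k$ of $\kappa_j$. We have $\sum_{k\le e^\omega}k^{3/2}b_k\le e\,m(\kappa_j)\le P$. The larger $k$ contribute at most $PNe^{-\omega}\le P\varepsilon\gamma$ in operator norm. By Proposition~\ref{prop:dom}(ii), $\Lambda[\rho]\preceq P\Omega$. Hence
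\[
\pm(\kappa_j[M']-\Omega)\preceq P\varepsilon(\Omega+\gamma).
\]
It remains to restore the diagonal, since
\[
F^j(K)=\diag(\sqrt{1+D})\,\kappa_j[M']\,\diag(\sqrt{1+D}).
\]
Use the scale $J=1$, for which the ball is the whole design and $\eta=\gamma$. The form $\Omega\odot S_2+\gamma$ lies between $\frac12(\Omega+\gamma)$ and $P(\Omega+\gamma)$, by \eqref{eq:plus} and Proposition~\ref{prop:dom}. Step 3 gives $\|D\|_{S_1}+\|D\|_\infty\le P\varepsilon$. By Proposition~\ref{prop:mult} and the binomial series, multiplication by $\sqrt{1+D}$ is within $P\varepsilon$ of the identity for this form. This proves \eqref{eq:layer}.
\end{proof}

\subsection{Summation over layers and the converse}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $t=t_\delta$ and $\varepsilon=\sqrt{t/n}$. Discard the event that some neuron has leverage above $t$. It has probability at most $Ln\delta$. Discard also the event that $\PP(\tau_\ell>t\mid\mathcal F_{\ell-1})>(\bg/n)^2$ for some $\ell$. By Markov's inequality, it has probability at most $L(n/\bg)^2\delta$.

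We prove by induction on $\ell$, with one fixed $P$, that the diagonal of $K^\ell$ lies between $(1-P\varepsilon)^\ell$ and $(1+P\varepsilon)^\ell$, and that
\begin{equation}
(1-P\varepsilon)^\ell(G^{\ell+j}+\gamma)\preceq F^j(K^\ell)+\gamma\preceq(1+P\varepsilon)^\ell(G^{\ell+j}+\gamma),\qquad0\le j\le L-\ell .\label{eq:ind}
\end{equation}
The case $\ell=0$ is an identity. Choose the exponent in $\Pi$ so large that $LP\varepsilon\le1/4$.

Assume the claim for $\ell-1$, and condition on $\mathcal F_{\ell-1}$. Write $K^{\ell-1}=\Xi\rho\,\Xi$, where $\rho$ is a correlation matrix and $\Xi$ is diagonal with $\frac12I\preceq\Xi^2\preceq2I$. By homogeneity, the neurons of layer $\ell$ are $\Xi\phi$, with $\phi$ as in Proposition~\ref{prop:layer}, and $F$ commutes with conjugation by $\Xi$. The case $j=1$ of the hypothesis gives
\[
G^\ell+\gamma\preceq2(\Xi M\Xi+\gamma)\preceq4\,\Xi(M+\gamma)\Xi .
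\]
So Proposition~\ref{prop:layer} applies, with $4t$ in place of $t$, to the set $\mathcal A$ on which $\Xi\phi$ has leverage at most $t$. It compares $F^j(K^\ell)+\gamma$ with $F^{j+1}(K^{\ell-1})+\gamma$ within a factor $1\pm P\varepsilon$, and it controls the diagonal. This $P$ does not depend on $\ell$, so the induction closes. Taking $j=0$ in \eqref{eq:ind} gives $Q_\ell\le2LP\varepsilon$. The negligible events add at most $\delta$ to the failure probability.

(b) Since $K^\ell\succeq\phi\phi^\top/n$ for each neuron, $Q_\ell\ge\tau_\ell/n-1$. If $t_\delta>2n$, then $\PP(\tau_\ell>2n)>\delta$ for some $\ell$.

(c) We prove the statement recorded after Proposition~\ref{prop:dom}. Let $\mathcal B=\{\tau_\ell>\Pi n\}$, so that $\PP(\mathcal B)>\delta$. Proposition~\ref{prop:dom} gives $G^L+\gamma\preceq P(G^\ell+\gamma)$. Condition \eqref{eq:cap} is used only here, and only if $\ell=1$. On $\mathcal B$ there is therefore an $\mathcal F_\ell$-measurable vector $v$ with
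\[
v^\top(G^L+\gamma)v=1,\qquad v^\top K^\ell v\ge\Pi/P .
\]

We claim that $\E[K^L\mid\mathcal F_\ell]\succeq K^\ell/P$. This is trivial if $\ell=L$. Otherwise, expand the output in Hermite polynomials of the preactivations of layer $\ell+1$. By homogeneity, the conditional mean has the form of $F(K^\ell)$, with $\kappa$ replaced by a generating function $f$. It suffices to show that $f'(0)\ge1/P$.

Since $|\kappa_j'|\le1$, the maps $F^j$ are uniformly Lipschitz on $2\times2$ kernels with diagonal in $[1/4,4]$. Telescoping over layers with the scalar form of \eqref{eq:bern} gives $|f-\kappa_{L-\ell}|\le P/\sqrt n$ on $[-1,1]$. Generating functions have uniformly bounded second derivatives on $[0,1/2]$. Hence $|f'(0)-\kappa_{L-\ell}'(0)|\le Pn^{-1/4}$. The claim follows from Proposition~\ref{prop:dom}(ii) and $n\ge\Pi$.

Let $X=\one_{\mathcal B}\,v^\top K^Lv$. For a large enough exponent in $\Pi$, we have $\E X\ge4\PP(\mathcal B)$. If $Q_L\le1$, then $X\le2$. In all cases $X\le\tr K^L/\gamma$. This is at most $2/\bg$ outside a negligible event, and $\E(K^L_{ii})^2=(1+5/n)^L\le C$. Thus
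\[
4\PP(\mathcal B)\le2\PP(\mathcal B)+(2/\bg)\,\PP(Q_L>1)+\delta,
\]
which gives the result.
\end{proof}

\section{Loop Expansion and Fixed-Design Bounds}

\subsection{Expansion of the three errors}\label{sec:loop}

Consider $N$ training points with labels $\mathbf y$, and a test grid of $N'$ points with its uniform measure $\mu$. The two sets may be unrelated. Index them by $X$ and $*$, and put $\Gamma=\diag(\bg NI_N,\bg N'I_{N'})$. Repeat each training point $N'$ times and each test point $N$ times, and use the ridge $\bg NN'$. Theorem~\ref{thm:main} for this design of $2NN'$ points is exactly the statement for the joint kernel with $\Gamma$ in place of $\gamma I$. In this subsection, $t_\delta$ and $\Pi$ refer to that design.

As in \citet{Kim26}, we expand around the exact finite-width mean $G=\E K^L$. Put
\[
\Delta=K^L-G,\qquad R=(G_{XX}+\gamma)^{-1},\qquad
s^2=\bg+\frac1{N'}\|G_{**}-G_{*X}RG_{X*}\|_2\le2 .
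\]
Let $\mathcal E$ be the mean squared training error, the mean squared test error, or their difference. Write $\mathcal E^{(a)}$ for the term of degree $a$ in its Taylor expansion in $\Delta$.

\begin{corollary}[Expansion up to the boundary]\label{cor:loop}
For each $k\ge0$ there are constants $A_k,C_k$, depending only on $k$, with the following property. Let $\delta=(\bg/n)^{A_k}$, and suppose that $\varepsilon:=\Pi\sqrt{t_\delta/n}\le1/20$. Then for all labels and each of the three observables,
\[
\E\Bigl|\mathcal E-\sum_{a=0}^k\mathcal E^{(a)}\Bigr|\le C_k\,\varepsilon^{k+1}\Bigl(s^2\,\mathbf y^\top R\mathbf y+\mathcal E^{(0)}_{\rm test}\Bigr).
\]
For the training error, the bracket may be replaced by $|\mathbf y|^2/N$.
\end{corollary}

\begin{proof}
We have $\E(K^L_{ii})^a\le(1+C_a/n)^L$, which is bounded for each fixed $a$. So every fixed moment norm of $\tr(\Gamma^{-1}K^L)$ is $O(1/\bg)$. For large $A_k$, Theorem~\ref{thm:main}(a) then gives $\pm(G-G^L)\preceq2\varepsilon(G^L+\Gamma)$. On the good event of that theorem,
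\[
q:=\|(G+\Gamma)^{-1/2}\Delta(G+\Gamma)^{-1/2}\|_2\le4\varepsilon .
\]

Put $A=R^{1/2}\Delta_{XX}R^{1/2}$ and $z=R^{1/2}\mathbf y$, so that $\|A\|_2\le q$. By the resolvent identity, the test predictor differs from its value at $\Delta=0$ by
\[
H(I+A)^{-1}z,\qquad H:=(\Delta_{*X}-G_{*X}R\Delta_{XX})R^{1/2}.
\]
For $v$ of unit norm in $L^2(\mu)$, we have $\langle v,Hz\rangle_\mu=u^\top\Delta u'$, where $u=(-RG_{X*}v,v)/N'$ and $u'=(R^{1/2}z,0)$. Direct expansion gives $u^\top(G+\Gamma)u\le s^2$ and $u'^\top(G+\Gamma)u'=|z|^2$. Hence $H$ has norm at most $qs$ as a map into $L^2(\mu)$. The training residual has the same form with $H=\gamma R^{1/2}A/\sqrt N$, whose norm is at most $q\sqrt{\bg}$.

Each error is thus $\|e_0+H(I+A)^{-1}z\|^2$, with $\|e_0\|^2=\mathcal E^{(0)}$ and with $H,A$ linear in $\Delta$. Moreover, $\mathcal E^{(0)}_{\rm tr}\le\bg|z|^2\le|\mathbf y|^2/N$. On the good event, the geometric series gives the stated bound. Off that event, $\|(I+A)^{-1}\|_2\le1+1/\bg$, so the remainder is at most the bracket times a fixed polynomial in $q$ and $1/\bg$. The Cauchy--Schwarz inequality and $\varepsilon\ge n^{-1/2}$ finish the proof for large $A_k$.
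\end{proof}

The term $\E\mathcal E^{(2)}$ is the one-loop correction, including the mixed train--test covariances. \citet{Kim26} groups the test terms slightly differently. The two second-order truncations differ by terms of degree three and four, which are $O(\varepsilon^3\,\mathbf y^\top R\mathbf y)$.

\subsection{Explicit boundaries}\label{sec:explicit}

Let $\iota$ be a smooth embedding of a neighborhood of $[0,1]^d$ into an open hemisphere of the unit sphere of $\R^{n_0}$. The main example is $\iota(\xi)=(1,\xi)/|(1,\xi)|$, which describes $d$-dimensional inputs with a first-layer bias. When $\iota$ is involved, the constants in $P$ may depend on it.

\begin{proposition}[Leverage of low-dimensional designs]\label{prop:explicit}
In each of the following cases, $t_\delta\le Pt$ as soon as $n\ge Pt$.
\begin{enumerate}
\item[(i)] The design is arbitrary, and $t=1/\bg$.
\item[(ii)] The design is an arbitrary finite sequence in $\iota([\frac14,\frac34]^d)$, and $t=\bg^{-d/(d+2)}$.
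\item[(iii)] The design is $\iota(h\mathbb Z^d\cap[\frac14,\frac34]^d)$ for a dyadic mesh $h\le1/8$, and $t=N$.
\end{enumerate}
\end{proposition}

\begin{proof}
All bounds below hold outside negligible events. By \eqref{eq:kappa}, a layer does not increase squared distances in conditional mean, and it preserves squared norms in conditional mean. On any set of $e^{C\omega}$ inputs, \eqref{eq:bern} therefore gives
\[
\tfrac12\le|p^\ell(x)|^2\le2,\qquad|p^\ell(x)-p^\ell(x')|\le2|x-x'| .
\]
On such a set, a neuron $\phi=\sigma(g)$ and its preactivation $g$ are bounded by $P$ and are $P$-Lipschitz. Case (i) follows from $\tau_\ell\le|\phi|^2/\gamma$.

For (ii), choose a dyadic $h\le1/8$ of order $\bg^{1/(d+2)}$. In both (ii) and (iii), $h\ge1/n$. We regard all functions as functions of $\xi$, and work on the union of the design and the grid $h\mathbb Z^d\cap[0,1]^d$.

\emph{Second differences of the preactivation.}
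Take three equally spaced points on a grid line, with spacing $\theta\ge h$. Let $\nabla^2$ denote the second difference, and let $p_-,p_0,p_+$ be the features of the three points in layer $\ell-1$. For a weight vector $w$, put $a=w\cdot(p_++p_-)/2$ and $b=w\cdot(p_+-p_-)/2$. The second difference of the corresponding neuron is
\[
\sqrt2\,(|b|-|a|)_++2\bigl(\sigma(a)-\sigma(w\cdot p_0)\bigr).
\]
The second term has $L^2$ norm at most $|\nabla^2p^{\ell-1}|$. The first has $L^2$ norm at most $P\theta^{3/2}$, because $|b|\le P\theta$ and $\PP(|a|\le P\theta)\le P\theta$. The sum is sub-Gaussian with scale $C\theta$. By \eqref{eq:bern}, its root mean square over the layer exceeds its $L^2$ norm by at most $P\theta/\sqrt n\le P\theta^{3/2}$. Starting from $|\nabla^2\iota|\le C\theta^2$ and summing over layers gives $|\nabla^2p^\ell|\le P\theta^{3/2}$. Hence $|\nabla^2g|\le P\theta^{3/2}$ in every layer.

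\emph{Sign changes.}
On a grid line, put $u_z=g(z+h)-g(z)$. The average slopes of $g$ over adjacent dyadic intervals of length $\theta$ differ by at most $P\theta^{1/2}$. Summing over dyadic scales gives $|u_z-u_{z'}|\le Ph|z-z'|^{1/2}$. Let $z_1<z_2<\cdots$ be the edges on which $\one_{g>0}$ changes. Consecutive $u_{z_a}$ have opposite signs, so
\[
\sum_au_{z_a}^2\le\max_zu_z^2+\sum_a(u_{z_a}-u_{z_{a+1}})^2\le Ph^2 .
\]
Away from these edges, $|\nabla^2\phi|\le\sqrt2|\nabla^2g|$ at spacing $h$. At an endpoint of the edge $z_a$, $|\nabla^2\phi|\le\sqrt2(2|u_{z_a}|+|\nabla^2g|)$. Thus $\sum_z|\nabla^2\phi(z)|^2\le Ph^2$ on every grid line.

\emph{Interpolation.}
Multiply $\phi$ by a smooth cutoff that equals one on $[\frac14,\frac34]^d$ and is supported in $[\frac18,\frac78]^d$. The last bound persists. Let $f$ be the trigonometric interpolant of the product on the grid. Parseval's identity gives
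\[
\|f\|_{H^2}^2\le P+Ch^{-4}\,h^d\,h^{1-d}\,Ph^2\le P/h .
\]
Since $f$ has frequencies $O(1/h)$, it follows that $\|f\|^2_{H^{(d+3)/2}}\le Ph^{-d}$. The cut-off neuron extends from the finite set to a periodic $P$-Lipschitz function. Jackson's theorem and the Lebesgue constant $O(\log^d(1/h))$ give $|\phi-f|\le Ph$ at the design points. In case (iii), $\phi=f$ there.

The eigenvalues of $\kappa$ on even spherical harmonics of degree $k$ are of order $(1+k)^{-n_0-2}$ \citep{Bach17b,BB21}. Its reproducing kernel space therefore contains the even functions of Sobolev order $(n_0+2)/2$. Extension from a submanifold raises the Sobolev order by half the codimension, and $\frac{d+3}2+\frac{n_0-1-d}2=\frac{n_0+2}2$. The hemisphere condition allows an even extension. By Proposition~\ref{prop:dom}(ii), $f$ therefore agrees on the design with a function of squared norm at most $Ph^{-d}$ in the space of $\kappa_\ell$. Consequently,
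\[
\tau_\ell\le Ph^{-d}+\frac2\gamma\sum_i(\phi_i-f_i)^2 .
\]
This is at most $P(h^{-d}+h^2/\bg)$ in case (ii), and at most $Ph^{-d}\le PN$ in case (iii).
\end{proof}

Case (iii) has the optimal order. The same interpolation, applied to arbitrary values on the grid, gives $\lambda_{\min}(G^L)\ge h^3/P$. If $\gamma\le\lambda_{\min}(G^L)$ and $n<N$, then $K^L$ is singular and $Q_L\ge1/2$. At such a ridge, the design-independent bound (i) would require width of order $N^{1+3/d}$.

Case (ii) has the optimal exponent for $d=1$, the dimension used in the experiments of \citet{Kim26}. Take the three points $\xi=\frac12,\frac12\pm h$ under the main example of $\iota$, and let $\gamma=h^3$. Let $v$ be the second-difference vector with its coordinates multiplied by $|(1,\xi)|$. A first-layer neuron with weights $(b,w)$ has
\[
v\cdot\phi=\sqrt2\,(|w|h-|b+w/2|)_+ .
\]
Thus $v^\top(G^1+\gamma)v\le Ch^3$, while $v\cdot\phi\ge h$ with probability at least $ch$. Hence $t_\delta\ge c/h\asymp\bg^{-1/3}$ for $\delta<ch$, although the effective dimension is at most three.

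\section{Conclusion}

For deep frozen ReLU features, the width--regularization boundary of a design is set by the ridge leverage of a single neuron. The nonlinear propagation of sampling errors through later layers costs only logarithms and a fixed power of the depth. On the perturbative side of the boundary, the training error, test error, and generalization gap can be expanded to every order, with leverage divided by width as the loop-counting parameter.

The proof uses two properties of the model: homogeneity, and the $k^{-5/2}$ decay of the kernel coefficients. Hidden biases and other activations would require a different comparison kernel. The optimal dependence on depth for a given design also remains open, as does the behavior of the errors on the boundary itself.

\end{document}
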